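# An Elementary Proof of the Limit ODE for Distributed Stochastic Approximation with State-Independent Noise and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the basic convergence theorem of Kushner and Yin for constant gain stochastic approximation by processors which average their states at random times. The hypotheses are theirs. The communication and noise sequences are independent of each other and unaffected by the state, and their relevant conditional means average out. Each link is used within a fixed time with conditional probability bounded below. The dynamics are continuous, the noise has bounded fourth moments, and the mean ODE has unique global solutions. As the gain tends to zero, the interpolated iterates (after an initial transient) converge to the solution of the ODE in probability, uniformly on bounded time intervals. This contains the original weak convergence assertion. The tools are a mean square law of large numbers, proved by comparing two adjacent blocks, and the Arzelà–Ascoli theorem.

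## 1. Introduction

In [1], Kushner and Yin studied the small gain behavior of a decentralized stochastic approximation (SA) due to Tsitsiklis [2], [3]. Their basic result, Theorem 3.1 of [1], treats noise and communication which are state independent and independent of each other. Under continuity, moment, averaging and uniqueness conditions, all the processors asymptotically follow one solution of a mean ODE. The proof establishes tightness in $D[0,\infty)$ and identifies the limit through a martingale problem. It draws on [2] for the convergence of the matrix products, and on the centralized theory for details of the last averaging step.

The closest later proof known to us is that of Stanković, Ilić and Stanković [4], who apply the same method to broadcast gossip. Other treatments have different hypotheses. Morral, Bianchi and Fort [5] use decreasing gains, assume bounded paths, and let the law of the inputs depend on the past only through the current state. The finite time bounds of [6] concern linear dynamics.

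Here Theorem 3.1 of [1] is proved under both of its alternative sets of conditions, with convergence in probability in place of weak convergence. The main difficulty is that the weight eventually given to an observation depends on future communications. We deal with this once, with the state held fixed. Sums over adjacent blocks are nearly orthogonal, so doubling the length multiplies their size by about $\sqrt2$ at most, and this rules out linear growth. Next, one inequality shows that the processors both agree and barely move during a block. The iterates then satisfy the integral form of the ODE up to a small error, and the proof ends as Peano's does for Euler polygons.

Several ingredients are borrowed. The weighted state $\Phi_nX_n$ comes from [2], [3], and truncation and blocking are used in [1]. Lemma 2.1 is proved by the classical Markov–Doeblin contraction [7]. Deducing an ODE limit from averages at a fixed state is the averaging principle of [8], [9]. In SA, the pathwise use of the Arzelà–Ascoli theorem is due to Kushner and Clark [10]; see [11] for centralized constant gain algorithms. Lemma 3.1 is a relative of Andrews' law of large numbers for mixingales [12], and subadditivity and doubling are familiar tools for dependent sums [13]. Our contribution is to combine these into a short and complete proof.

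Section 2 treats the matrix products, Section 3 proves the theorem, and Section 4 compares the two proofs. Some textbook facts are stated in the Appendix. The further results of [1], on state dependent noise, constraints, large times and rates, are not considered.

**The algorithm.** There are $q$ processors, and processor $i$ has state $X_n^i\in\mathbb R^r$ at time $n$. It updates by

$$X^i_{n+1}=\sum_j a_{ji}(n)X^j_n+\epsilon\, b^i(X_n^i,\xi_n^i).$$

The $a_{ji}(n)$ are random nonnegative diagonal matrices with $\sum_j a_{ji}(n)=I$. For some constant $\alpha_0>0$ we have $a_{ii}(n)\ge\alpha_0I$, while each other $a_{ji}(n)$ is either zero or at least $\alpha_0I$. In the latter case, $j$ is said to *communicate to* $i$ at time $n$. Stacking the states gives

$$X_{n+1}=A_nX_n+\epsilon B(X_n,\xi_n),\tag{1.1}$$

where $A_n$ is a $qr\times qr$ stochastic matrix. The initial state $X_0$ is any random vector. Neither $X_0$ nor the inputs $\{A_n,\xi_n\}$ depend on $\epsilon$, which runs through an arbitrary positive sequence tending to zero.

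We write $|\cdot|$ for the $\ell_\infty$ norm and its induced matrix norm, so that stochastic matrices have norm one. For a random vector or matrix, $\|\cdot\|^2$ is the expected sum of the squares of the entries. Let $\mathcal D=\{(x,\dots,x):x\in\mathbb R^r\}$. The letter $C$ denotes constants which do not depend on $\epsilon$ or on the time indices.

## 2. A Preparatory Estimate

Set $\Phi(n|k)=A_n\cdots A_k$ for $n\ge k$, and $\Phi(k-1|k)=I$. Conditions carry the same labels as in [1].

**(C2.1)** There are increasing $\sigma$-algebras $\mathcal F_n$, with $X_0$ and $\{A_i,\xi_i,\ i<n\}$ measurable on $\mathcal F_n$, an integer $m_0$ and a number $p_0\in(0,1]$ such that, for all $n$ and $i\ne j$,

$$P\{i\text{ communicates to }j\text{ during }[n,n+m_0)\mid\mathcal F_n\}\ge p_0 .$$

**Lemma 2.1.** *Assume (C2.1) and the setting of Section 1. Then $\Phi_k=\lim_n\Phi(n|k)$ exists w.p.1. It is a stochastic matrix with range in $\mathcal D$, and $\Phi_k=\Phi_{k+1}A_k$. For some $\rho\in(0,1)$,*

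$$\|\Phi(n-1|k)-\Phi_k\|\le C\rho^{\,n-k},\qquad n\ge k.\tag{2.1}$$

**Proof.** The $a_{ji}(n)$ are diagonal, so the $r$ coordinates evolve separately and we may take $r=1$. Fix $k$ and a coordinate vector $v$, and put $v_n=\Phi(n-1|k)v$. Let $J_n$ be the smallest interval containing the components of $v_n$, and let $D_n\le1$ be its length. Since $A_n$ is stochastic, $J_{n+1}\subset J_n$.

Put $L=qm_0$ and $\alpha=\alpha_0^L$, and divide $[n,n+L)$ into $q$ windows of length $m_0$. Consider the event that, for each $j\ge2$, processor 1 communicates to $j$ in the $j$th window. By successive conditioning, its probability given $\mathcal F_n$ is at least $p_0^q$.

On this event, every entry in the first column of $\Phi(n+L-1|n)$ is at least $\alpha$. Indeed, the path which waits at 1, moves to $j$ at the communication time (if $j\ne1$) and then waits at $j$ contributes $L$ factors, each at least $\alpha_0$. Hence $J_{n+L}\subset\alpha v_n^1+(1-\alpha)J_n$ on the event. Since $D_n$ is $\mathcal F_n$-measurable,

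$$ED_{n+L}\le(1-p_0^q\alpha)\,ED_n .$$

Thus the nested intervals $J_n$ shrink to a point w.p.1, and $v_n$ converges to a vector in $\mathcal D$. Each component is within $D_n$ of its limit and $D_n^2\le D_n$, which gives (2.1). The remaining assertions follow by letting $n\to\infty$ in $\Phi(n|k)=\Phi(n|k+1)A_k$. Q.E.D.

## 3. Convergence: Averaging and the Limit ODE

**Assumptions.** Let $E_n$ denote conditional expectation given $X_0$ and $\{A_i,\xi_i,\ i<n\}$; these determine $X_1,\dots,X_n$. A limit "as $k-n\to\infty$" is uniform over the pairs $(n,k)$.

**(C3.1)** The sequence $\{A_n\}$ is independent of the sequence $\{\xi_n\}$.

**(C3.2)** With $\xi=(\hat\xi,\tilde\xi)$, we have $B(X,\xi)=B_0(X,\hat\xi)+B_1(X)\tilde\xi$. Both $B_0$ and $B_1$ are continuous, and the continuity of $B_0$ in $X$ is uniform in $\hat\xi$. The $\hat\xi_n$ are bounded by a constant, and $\sup_nE|\tilde\xi_n|^4<\infty$.

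In the next four conditions, $\bar B(\cdot)$ is a continuous function, $\bar\Phi$ is a constant matrix, and the $m_\epsilon$ are integers tending to infinity. We will assume either the unprimed pair or the primed pair.

**(C3.3)** For each $X$, $E_nB_0(X,\hat\xi_k)\to\bar B(X)$ and $E_n\tilde\xi_k\to0$ in probability as $k-n\to\infty$.

**(C3.4)** $\displaystyle\sup_nE\Big|\frac1{m_\epsilon}\sum_{k=n}^{n+m_\epsilon-1}E_n\Phi_k-\bar\Phi\Big|\to0$.

**(C3.3′)** For each $X$, $\displaystyle\frac1{m_\epsilon}\sum_{k=n}^{n+m_\epsilon-1}E_nB(X,\xi_k)\to\bar B(X)$ in probability, uniformly in $n$.

**(C3.4′)** $E|E_n\Phi_k-\bar\Phi|\to0$ as $k-n\to\infty$.

**Remark and Definitions.** In either case $\bar\Phi$ is a limit of averages of the $E\Phi_k$, so its range lies in $\mathcal D$. It therefore consists of $q$ copies of one $r\times qr$ block row $\hat\Phi$. The last assumption is the following.

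**(C3.5)** For each initial value, there is exactly one solution on $[0,\infty)$ of

$$\dot x=\hat\Phi\,\bar B(x,\dots,x).\tag{3.1}$$

The quantity to be averaged out is

$$g_k(X)=\Phi_{k+1}B(X,\xi_k)-\bar\Phi\bar B(X).$$

**Lemma 3.1.** *Assume the conditions of Lemma 2.1, (C3.1), (C3.2), and either (C3.3), (C3.4) or (C3.3′), (C3.4′). Then, for each fixed $X$,*

$$\lim_{m\to\infty}\ \sup_n\Big\|\frac1m\sum_{k=n}^{n+m-1}g_k(X)\Big\|=0 .$$

**Proof.** Put $S(n,m)=\sum_{k=n}^{n+m-1}g_k(X)$ and $\sigma(m)=\sup_n\|S(n,m)\|\le Cm$. By the triangle inequality $\sigma$ is subadditive, so $\sigma(m)/m$ has a finite limit $\beta$ (Appendix, (a)). We must show that $\beta=0$.

Let $\tilde E_n$ denote conditional expectation given $\{A_i,\xi_i,\ i<n\}$ only. We claim that, uniformly in $n$, as $m\to\infty$ through the values $m_\epsilon$,

$$\|S(n,m)-\tilde E_{n+m}S(n,m)\|=O(1),\qquad\|\tilde E_nS(n,m)\|=o(m).\tag{3.2}$$

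For the first estimate, replace each $\Phi_{k+1}$ in $S(n,m)$ by $\Phi(n+m-1|k+1)$. The result is a function of the inputs before time $n+m$. By (C3.1) and (2.1), it differs from $S(n,m)$ by at most $C\sum_{j\ge0}\rho^j$ in the norm $\|\cdot\|$. The conditional expectation approximates at least as well.

For the second, put $U_k=\tilde E_n\Phi_{k+1}-\bar\Phi$ and $V_k=\tilde E_nB(X,\xi_k)-\bar B(X)$. By (C3.1) and Appendix, (b),

$$\tilde E_ng_k(X)=U_k\bar B(X)+\bar\Phi V_k+U_kV_k .$$

Fourth moments are bounded, so the assumed limits hold in mean square (Appendix, (c)). They then hold with $\tilde E_n=\tilde E_nE_n$ in place of $E_n$. Either pair of conditions now gives two facts.

- The averages of $U_k$ and of $V_k$ over $n\le k<n+m$ tend to zero in mean square, uniformly in $n$. (Shifting from $\Phi_k$ to $\Phi_{k+1}$ costs $O(1/m)$.)
- One of $\|U_k\|$, $\|V_k\|$ tends to zero as $k-n\to\infty$, and both are bounded. So $E|U_kV_k|$ is bounded and tends to zero as $k-n\to\infty$.

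Hence $\tilde E_nS(n,m)/m\to0$ in mean, uniformly in $n$. By Appendix, (c), it does so in mean square. This proves (3.2).

Now take adjacent sums $S=S(n,m)$ and $S^+=S(n+m,m)$. In the inner product of $\|\cdot\|$, (3.2) gives, uniformly in $n$,

$$\langle S,S^+\rangle=\langle S-\tilde E_{n+m}S,\,S^+\rangle+\langle S,\,\tilde E_{n+m}S^+\rangle=o(m^2).$$

Since $S+S^+=S(n,2m)$, it follows that $\sigma(2m)^2\le2\sigma(m)^2+o(m^2)$. Dividing by $m^2$ yields $4\beta^2\le2\beta^2$, so $\beta=0$. Q.E.D.

**The Interpolated Process.** The processors need some time to reach agreement, so the first $n_\epsilon$ iterates are skipped. Let $n_\epsilon$ be any positive integers with $n_\epsilon\to\infty$ and $\epsilon n_\epsilon\to0$. This includes every choice allowed in [1]. As there, define

$$X^\epsilon(t)=X_{n_\epsilon+\lfloor t/\epsilon\rfloor},\qquad X_0^\epsilon=\Phi(n_\epsilon|0)X_0+\epsilon\sum_{k<n_\epsilon}\Phi_{k+1}B(X_k,\xi_k).$$

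Write $\Phi_0X_0=(x_0,\dots,x_0)$. Let $x(\cdot)$ solve (3.1) with $x(0)=x_0$, and set $X(\cdot)=(x(\cdot),\dots,x(\cdot))$. This is a random process, by Appendix, (d).

**Theorem 3.1.** *In the setting of Section 1, assume (C2.1), (C3.1), (C3.2), (C3.5), and either (C3.3), (C3.4) or (C3.3′), (C3.4′). Then, for every $T<\infty$,*

$$|X_0^\epsilon-X(0)|+\sup_{t\le T}|X^\epsilon(t)-X(t)|\to0\quad\text{in probability as }\epsilon\to0.\tag{3.3}$$

*In particular, $\{X^\epsilon(\cdot)\}$ is tight in $D[0,\infty)$, with weak limit $X(\cdot)$.*

**Proof. Part 1: Truncation and blocks.** Fix $T$ and $R>0$, and let $\pi$ be the coordinatewise projection onto the cube $\{|X|\le R\}$. Until the last paragraph of the proof, replace $B(X,\xi)$ and $\bar B(X)$ by $B(\pi X,\xi)$ and $\bar B(\pi X)$ in (1.1), $X_0^\epsilon$ and $g_k$, keeping the same notation. The process $X(\cdot)$ is left unchanged.

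Put $K_k=c(1+|\tilde\xi_k|)$ with $c\ge1$ large. By (C3.2) and the continuity of $\bar B$, there is a nonrandom $w(\delta)$, tending to zero with $\delta$, such that

$$|B(X,\xi_k)|\le K_k,\qquad|g_k(X)-g_k(Z)|\le w(\delta)K_k\quad\text{if }|\pi X-\pi Z|\le\delta.\tag{3.4}$$

Take the block length $h=\lceil1/(\epsilon n_\epsilon)\rceil$, so that $h\to\infty$ and $\epsilon h\to0$. Define the blocks

$$I_\ell=\{k:\ n_\epsilon+\ell h\le k<n_\epsilon+(\ell+1)h\},\qquad0\le\ell\le T/(\epsilon h).$$

There are at most $Tn_\epsilon+1$ of them. Let $Q=\epsilon\sum_kK_k^2$, summed from $k=0$ to the end of the last block. Then $EQ\le C$.

**Part 2: Each block stays near one point.** Define $Y_k=\Phi_kX_k$. Since $\Phi_{k+1}A_k=\Phi_k$,

$$Y_{k+1}-Y_k=\epsilon\Phi_{k+1}B(X_k,\xi_k)=\epsilon\bar\Phi\bar B(X_k)+\epsilon g_k(X_k).\tag{3.5}$$

Let $j\le k$ be indices in the range of the sum $Q$. By (1.1), (3.5) and Schwarz' inequality,

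$$\max\big\{|X_k-\Phi(k-1|j)X_j|,\ |Y_k-Y_j|\big\}\le\epsilon\sum_{i=j}^{k-1}K_i\le\min\big\{Q,\sqrt{\epsilon(k-j)Q}\big\}.\tag{3.6}$$

In particular, $|X_k|\le|X_0|+Q$. Taking $j=\ell h$ in (3.6) gives

$$|X_k-Y_{\ell h}|\le d,\qquad|Y_k-Y_{\ell h}|\le d\qquad\text{for all }\ell\text{ and all }k\in I_\ell,\tag{3.7}$$

where

$$d=\sqrt{\epsilon(n_\epsilon+h)Q}+(|X_0|+Q)\sum_\ell\sum_{k\in I_\ell}|\Phi(k-1|\ell h)-\Phi_{\ell h}| .$$

In each block, $k-\ell h$ takes distinct values which are at least $n_\epsilon$. So by (2.1) the double sum has mean at most $C(Tn_\epsilon+1)\rho^{n_\epsilon}\to0$. Hence $d\to0$ in probability.

**Part 3: The integral equation.** We show that

$$\Delta:=\sup_{t\le T}\Big|X^\epsilon(t)-Y_0-\int_0^t\bar\Phi\bar B(X^\epsilon(s))\,ds\Big|\to0\quad\text{in probability.}\tag{3.8}$$

Let $t\le T$ and $\epsilon\ell h\le t<\epsilon(\ell+1)h$. Summing (3.5) over the first $\ell$ blocks gives

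$$Y_{n_\epsilon+\ell h}-Y_{n_\epsilon}=\int_0^{\epsilon\ell h}\bar\Phi\bar B(X^\epsilon(s))\,ds+\epsilon\sum_{i<\ell}\sum_{k\in I_i}g_k(X_k).$$

By (3.7), $|X^\epsilon(t)-Y_{n_\epsilon+\ell h}|\le2d$ and $|Y_{n_\epsilon}-Y_0|\le d$. The truncated $\bar B$ is bounded, so

$$\Delta\le3d+C\epsilon h+\epsilon\sum_\ell\Big|\sum_{k\in I_\ell}g_k(X_k)\Big|.\tag{3.9}$$

Fix $\delta>0$ and a finite $\delta$-net $G$ in the cube. Suppose that $d\le\delta$. By (3.7), for each $\ell$ some point of $G$ is within $2\delta$ of all the $\pi X_k$, $k\in I_\ell$. By (3.4), the last term of (3.9) is then at most

$$w(2\delta)\,Q+\sum_{Z\in G}\epsilon\sum_\ell\Big|\sum_{k\in I_\ell}g_k(Z)\Big| .$$

The points $Z$ are nonrandom, $h\to\infty$, and there are at most $T/(\epsilon h)+1$ blocks. So the mean of the second term tends to zero, by Lemma 3.1. Markov's inequality gives $\limsup_\epsilon P\{\Delta>\eta\}\le Cw(2\delta)/\eta$ for each $\eta>0$, with $C$ independent of $\delta$. Letting $\delta\to0$ proves (3.8).

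**Part 4: Passage to the limit.** Let $\Omega_R$ be the event that $|X_0|<R$ and $\sup_{t\le T}|X(t)|<R$. On $\Omega_R$, any solution of

$$Z(t)=Y_0+\int_0^t\bar\Phi\bar B(\pi Z(s))\,ds,\qquad t\le T,\tag{3.10}$$

equals $X(\cdot)$. Indeed, $Z(\cdot)$ takes its values in $\mathcal D$. By (C3.5) and Appendix, (d), it agrees with $X(\cdot)$ until it first reaches the boundary of the cube, and so it never reaches that boundary.

Every subsequence of the $\epsilon$'s has a further subsequence along which $\Delta\to0$ w.p.1. Fix a sample point of $\Omega_R$ at which this holds. The functions $Y_0+\int_0^t\bar\Phi\bar B(X^\epsilon(s))\,ds$ have a common initial value and a common Lipschitz constant. By the Arzelà–Ascoli theorem they are relatively compact in $C[0,T]$. They lie within $\Delta$ of $X^\epsilon(\cdot)$, so each limit point solves (3.10) and equals $X(\cdot)$. Hence $X^\epsilon(\cdot)\to X(\cdot)$ uniformly on $[0,T]$ along this subsequence. Also, by (3.5) and (3.7),

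$$|X_0^\epsilon-X(0)|\le|\Phi(n_\epsilon|0)-\Phi_0|\,|X_0|+d\to0\quad\text{in probability.}$$

Thus (3.3) holds on $\Omega_R$ for the truncated algorithm.

Finally, (3.6) gives $|X_k|\le|X_0|+d$ for $k\le n_\epsilon$. So on $\Omega_R$, outside a set whose probability tends to zero, all truncated iterates with $k\le n_\epsilon+T/\epsilon$ lie in the cube. By induction on $k$, they then coincide with the original iterates. Since $P(\Omega_R)\to1$ as $R\to\infty$, (3.3) follows. Tightness and weak convergence follow from Appendix, (e). Q.E.D.

## 4. The Two Proofs: Discussion and Comparison

The table shows what takes the place of each step of the proof in [1].

| Step | In [1] | Here |
|---|---|---|
| Limit of the products | A lemma of [2], random times and a contraction | The contraction alone |
| Agreement and compactness | A third moment bound on the disagreement, uniform integrability and a tightness criterion | The bound (3.7) and the Arzelà–Ascoli theorem |
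| Averaging | Conditional means at the random state, with details referred to the centralized theory | Lemma 3.1 at finitely many fixed states |
| Identifying the limit | Skorokhod representation, test functions, Taylor expansion, the martingale property, and constancy of Lipschitz martingales | Summation of (3.5) |

The saving comes from never conditioning on the evolving state. It is therefore harmless that $Y_k$ depends on the future. For the same reason, $X_0$ needs no moments and may depend on the inputs.

Some requirements of [1] were not needed and have been left out. These are $E\tilde\xi_n=0$, $\epsilon m_\epsilon\to0$, and the restrictions on $n_\epsilon$ beyond $n_\epsilon\to\infty$ and $\epsilon n_\epsilon\to0$.

**Remark on Dependent Inputs.** Independence and the averaging conditions enter only through Lemma 3.1. Apart from that lemma and (C3.5), the proof uses only two properties of $\bar\Phi\bar B(\cdot)$: it is continuous, and its values lie in $\mathcal D$.

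Suppose instead that $\{(A_n,\xi_n)\}$ is jointly stationary and ergodic and satisfies (C2.1) and (C3.2), the two components being possibly dependent. Replace $\bar\Phi\bar B(X)$ by $E[\Phi_1B(X,\xi_0)]$, which has both properties. The mean ergodic theorem gives the conclusion of Lemma 3.1. So (3.3) holds with this drift, provided that the corresponding ODE satisfies (C3.5).

## Appendix. Some Standard Facts

**(a)** (Fekete's lemma.) If $0\le\sigma(m+n)\le\sigma(m)+\sigma(n)<\infty$ for all $m,n\ge1$, then $\sigma(m)/m\to\inf_m\sigma(m)/m$.

**(b)** Assume (C3.1). Let $U$ be a bounded function of $\{A_i\}$ and $V$ an integrable function of $\{\xi_i\}$. Then

$$\tilde E_n(UV)=E(U\mid A_i,\,i<n)\,E(V\mid\xi_i,\,i<n)=(\tilde E_nU)(\tilde E_nV).$$

The first equality is checked by integrating over the intersection of an event from each past. The second follows from the first, applied with one factor equal to the identity.

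**(c)** For $\eta>0$, Schwarz' inequality gives

$$E|Z|^2\le\eta^2+\big(E|Z|^4\,P\{|Z|>\eta\}\big)^{1/2}.$$

So when fourth moments are bounded, convergence to zero in probability implies convergence in mean square, with the same uniformity in any parameter.

**(d)** Assume (C3.5). A solution on $[0,\tau]$ can be prolonged by the solution starting at its endpoint. Hence uniqueness holds on bounded intervals too. The solutions on $[0,T]$ bounded by $R$ form a compact subset of $C[0,T]$. On this set, evaluation at $0$ is continuous and one-to-one, and so has a continuous inverse. Letting $R\to\infty$ shows that the solution is a Borel function of its initial value.

**(e)** With the Skorokhod topology, $D[0,\infty)$ is a Polish space, and uniform convergence on bounded intervals implies convergence in it. On a Polish space, convergence in probability implies weak convergence, and a weakly convergent sequence is tight [14, Chapter 3].
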